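\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bcal}{\mathcal{B}}

\title{SIS epidemics with replacements:\\
Extremal networks and sharp threshold bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the networked SIS differential equations on a fixed graph whose
agents are replaced at Poisson times, and we ask which graphs are then the
safest. Without replacements, all $d$-regular graphs give the same
trajectory from a uniform initial state. With replacements, we prove that
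from such a state the clique on $d+1$ agents minimizes the expected
infection probability of every agent, at every time, for all rates and all
distributions of the newcomers. When newcomers carry infection, it follows
that substituting a weighted complete graph of equal spectral radius for a
$d$-regular graph causes an error $O(1/d)$ in the expected level of
infection, uniformly in time and in the number of agents. We then consider
the threshold above which the infection persists as the imported infection
tends to zero. On every connected undirected network it satisfies
$\beta_c\lambda_1=\delta+\gamma\nu$ with $1<\gamma<1.7736\ldots$, where
$\lambda_1$ is the spectral radius, $\delta$ the recovery rate and $\nu$
the replacement rate per agent. Both constants are optimal, and
$\gamma\le1+1/d$ on $d$-regular graphs.
\end{abstract}

\section{Introduction}

The networked SIS (Susceptible-Infected-Susceptible) model assigns a
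probability of infection to each individual and couples these
probabilities through a graph of contacts \cite{LY,VOK}. In a closed
population, whether the disease persists depends on the graph only through
its spectral radius.

Populations whose members come and go are the subject of \emph{open
multi-agent systems} \cite{HM}. Vizuete, Frasca and Panteley \cite{VFP}
approximate an open SIS epidemic in two steps: arrivals and departures
become replacements on a fixed network, and this network becomes a
weighted complete graph. Under the stability condition of the closed
system, they bound two moments of the mean square of the infection
probabilities. Their bounds again involve the graph only through its
spectral radius. A replacement, however, is a local shock, which the
neighbors of the replaced agent absorb and partly send back. Graphs with
the same spectral radius should therefore respond differently, and one may
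ask which of them is the safest and how large the difference can be.

Related questions have been studied for other models. For the SIS
equations with randomly switched parameters, persistence is decided by
the sign of a Lyapunov exponent \cite{BS}. When newcomers are healthy, the
linearization of the replacement process is Shiga's random walk among
disasters \cite{Shiga}, whose exponent on the lattice decides the survival
of a branching random walk \cite{GJ}. Linear growth with local resets has
also been studied recently in statistical physics \cite{BDBL}. The closest
comparison results known to us are those of Shiga, who compares the
lattice with a two-site quotient (see also \cite[Sec.~3.1]{GJ}), and of
Junk \cite{Junk}, who compares two walks on the same group when one is a
convolution factor of the other. Both concern the linear equation and
need an algebraic relation between the systems compared. The search for
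the safest $d$-regular graph goes back to Blume et al.\ \cite{Blume}. In
their model of threshold cascades, the answer changes with the parameters.

In this paper, we show that for the nonlinear replacement process the
answer does not change with the parameters: from a uniform initial state,
the clique has the smallest expected infection among all $d$-regular
graphs. The proof folds the joint moments of the network onto those of the
clique by majorization. As a first consequence, we bound the error of the
complete graph approximation on regular graphs, at any reproduction
number, when newcomers carry infection. As a second, we obtain optimal
bounds on the epidemic threshold over all connected undirected networks.
The network is fixed throughout, so the first of the two approximations of
\cite{VFP} is taken as the model.

\section{SIS model without replacements}

We consider $n\ge2$ agents and a matrix $B=[b_{ij}]$ of nonnegative
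transmission rates with zero diagonal. The infection probabilities
$x_i(t)\in[0,1]$ follow
\begin{equation}\label{eq:sis}
\dot x_i=-\delta x_i+(1-x_i)\sum_{j=1}^n b_{ij}x_j ,
\end{equation}
where $\delta>0$ is the recovery rate. The usual case is $B=\beta A$,
where $\beta>0$ and $A$ is the weighted adjacency matrix of a connected
undirected graph, with largest eigenvalue $\lambda_1$. The infection then
disappears if $\beta\lambda_1\le\delta$ and persists otherwise \cite{LY}.
As in \cite{VFP}, its level is measured by
$V(x)=\frac1n\sum_i x_i^2$. We write $|\cdot|$ for the $\ell^1$ norm,
$e_j$ for the coordinate vectors, $\one$ for the vector of ones and
$\N=\{0,1,\dots\}$, and we set $0^0=1$.

\begin{definition}[Regular networks]
Let $\kappa>0$ and let $d\ge1$ be an integer. The class $\Bcal(\kappa,d)$
consists of the transmission matrices, of any size, such that
$$
\sum_j b_{ij}=\kappa\quad\text{and}\quad b_{ij}\le\kappa/d
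\qquad\text{for all }i,j .
$$
The \emph{clique} $K\in\Bcal(\kappa,d)$ has $q=d+1$ agents and all
off-diagonal entries equal to $\kappa/d$.
\end{definition}

Symmetry is not required, and necessarily $n\ge q$. Every simple
$d$-regular graph gives a matrix of this class, with $\kappa=\beta d$.
If $x(0)=x_0\one$, all agents of all networks in $\Bcal(\kappa,d)$ follow
the same logistic equation. Any difference between these networks found
below is thus caused by the replacements.

\section{SIS epidemics with replacements}

The following assumption holds in the rest of the paper.

\begin{assumption}[Replacements]
Each agent is replaced at the instants of a Poisson process of rate
$\nu>0$. Its state is then set to a new copy of a random variable
$\Theta\in[0,1]$ with mean $m$. The Poisson processes, the copies of
$\Theta$ and the initial state are independent. Between replacements, the
state follows \eqref{eq:sis}.
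\end{assumption}

This is the process of \cite{VFP}, with total rate $\mu=n\nu$, except that
the distribution of $\Theta$ may have atoms. Since \eqref{eq:sis} is
cooperative, it preserves the componentwise order between solutions, and
between subsolutions and solutions \cite{Smith}. Simultaneous replacements
with ordered new values preserve it too. In particular, $x(t)$ is
nondecreasing in $x(0)$, in $B$ and in the values of the newcomers. We
refer to these facts as \emph{monotonicity}.

We work with the joint moments of the susceptibilities $s_i=1-x_i$. For
$u\in\N^n$ and $k\in\N$, let
$$
G_t(u)=\E\Big[\prod_{i}s_i(t)^{u_i}\Big],\qquad
g(k)=\E\big[(1-\Theta)^k\big].
$$
With $\alpha_j(u)=\sum_i u_ib_{ij}$, define for $h:\N^n\to\mathbb R$
\begin{align}
L_Bh(u)={}&\sum_j\alpha_j(u)\,[h(u+e_j)-h(u)]\nonumber\\
&+\delta\sum_j u_j\,[h(u-e_j)-h(u)]\nonumber\\
&+\nu\sum_j[g(u_j)h(u-u_je_j)-h(u)].\label{eq:L}
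\end{align}
We call these the infection, recovery and replacement sums. In the last
two, terms with $u_j=0$ are zero. The first part of the next lemma is a
version of the classical duality between logistic equations and branching
particles \cite{McKean}.

\begin{lemma}[Moment equation]\label{lem:max}
We have $\partial_tG_t=L_BG_t$. Moreover, if $D_t(u)$ is bounded, is
continuously differentiable in $t$, and satisfies $D_0\ge0$ and
$\partial_tD_t\ge L_BD_t$, then $D_t\ge0$ for all $t$.
\end{lemma}
\begin{proof}
Between replacements,
$$
\dot s_i=\delta(1-s_i)+\sum_jb_{ij}(s_is_j-s_i).
$$
Differentiating $\prod_is_i^{u_i}$ gives the first two sums of
\eqref{eq:L}. A replacement of $j$ substitutes an independent factor
$(1-\Theta)^{u_j}$ for $s_j^{u_j}$, which gives the third.

Let $b>0$ bound the row sums of $B$ and let $h(u)=1+|u|$, so that
$L_Bh(u)\le b|u|<bh(u)$. For $\varepsilon>0$, the function
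$D^\varepsilon_t=D_t+\varepsilon e^{bt}h$ satisfies
$\partial_tD^\varepsilon_t>L_BD^\varepsilon_t$. It is positive at $t=0$,
and at all times for $u$ outside a finite set. If it is not always
positive, there is a first time $t$ at which $D^\varepsilon_t(u)=0$ for
some $u$. The off-diagonal coefficients of $L_B$ are nonnegative, so
$\partial_tD^\varepsilon_t(u)\le0\le L_BD^\varepsilon_t(u)$, a
contradiction. We conclude by letting $\varepsilon\to0$.
\end{proof}

\begin{proposition}[Long-term level]\label{prop:limit}
If $m>0$, each $G_t(u)$ converges as $t\to\infty$ to a limit independent
of $x(0)$. In particular, $V_\infty=\lim_{t\to\infty}\E[V(x(t))]$ exists
and is independent of $x(0)$.
\end{proposition}
\begin{proof}
Let $h$ be the indicator of $\{u\ne0\}$. Since $g(k)\le1-m$ for $k\ge1$,
we have $L_Bh\le-\nu mh$. If $G$ and $G'$ correspond to two possibly
random initial states, Lemma~\ref{lem:max} applied to
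$e^{-\nu mt}h\pm(G_t-G'_t)$ gives $|G_t(u)-G'_t(u)|\le e^{-\nu mt}$. The
choice $G'_t=G_{t+\tau}$ proves convergence. Finally,
$x_i^2=1-2s_i+s_i^2$.
\end{proof}

\section{Cliques as extremal networks}

Fix $B\in\Bcal(\kappa,d)$ and $x(0)=x_0\one$ with $x_0\in[0,1]$. We
compare $x$ with two processes having the same $\kappa$, $\delta$, $\nu$,
$\Theta$ and $x_0$. The first is the epidemic $y(t)\in[0,1]^q$ on the
clique. The second is a single agent $\xi(t)$, replaced at rate $\nu$,
which otherwise follows $\dot\xi=-\delta\xi+\kappa z(1-\xi)$, where
\begin{equation}\label{eq:mf}
\dot z=f(z):=\kappa z(1-z)-\delta z+\nu(m-z)
\end{equation}
and $z(0)=\xi(0)=x_0$. Given $z$, the functions $\E[\xi]$ and $z$ solve
the same linear equation, so $\E[\xi(t)]=z(t)$.

For vectors of nonnegative integers, padded with zeros if necessary, we
write $u\prec w$ if $|u|=|w|$ and, for every $k$, the sum of the $k$
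largest entries of $u$ is at most that of $w$. This relation is preserved
when the same entries are appended to both vectors \cite{MOA}. Let
$$
F_t(w)=\E\Big[\prod_{l=1}^q(1-y_l(t))^{w_l}\Big],\qquad w\in\N^q .
$$
Muirhead's inequality \cite{MOA} states that, for $s\in[0,\infty)^q$, the
sum of $\prod_ls_{\pi(l)}^{w_l}$ over all permutations $\pi$ is
nondecreasing in $w$ for $\prec$. The coordinates of $y(t)$ are
exchangeable, so
\begin{equation}\label{eq:schur}
w\prec w'\ \Longrightarrow\ F_t(w)\le F_t(w').
\end{equation}

The moments $G_t$ and $F_t$ have different index sets. We pass from one to
the other by keeping the large entries of $u$ and spreading the others
evenly. The real-valued version of this construction is known in convex
optimization; see, e.g., \cite{Nikolov}.

\begin{definition}[Fold]\label{def:fold}
Arrange $u\in\N^n$ so that $u_1\ge\dots\ge u_n$. Let $r$ be the smallest
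integer in $\{0,\dots,q-1\}$ such that
$(q-r)u_{r+1}\le\sum_{j>r}u_j$, and set
$$
T=\sum_{j>r}u_j,\qquad c=\Big\lfloor\frac{T}{q-r}\Big\rfloor .
$$
The \emph{fold} $w=\Pi u\in\N^q$ has $w_j=u_j$ for $j\le r$, while
$w_{r+1}\ge\dots\ge w_q$ belong to $\{c,c+1\}$ and have sum $T$.
\end{definition}

The integer $r$ exists because $q-1$ satisfies the condition. Notice that
$w_q=c$ and that $u_j\le c$ for all $j>r$. For instance, when $q=3$ the
fold of $(7,2,1,1,1)$ is $(7,3,2)$.

\begin{lemma}[Properties of the fold]\label{lem:fold}
With the notation of Definition~\ref{def:fold}, we have $u\prec w$, and
$w\prec w'$ for every $w'\in\N^q$ such that $u\prec w'$. Furthermore:
\begin{enumerate}
\item[(a)] $u+ke_j\prec w+ke_j$ for $j\le r$ and $k\ge-u_j$;
\item[(b)] $u+e_j\prec w+e_q$ for $j>r$;
\item[(c)] $u-ke_j\prec w-ke_l$ for $j>r$, $r<l\le q$ and $0\le k\le u_j$.
\end{enumerate}
\end{lemma}
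\begin{proof}
If $r\ge1$, the minimality of $r$ gives $(q-r+1)u_r>u_r+T$, so
$u_r\ge c+1$. Hence $w$ is nonincreasing. Since $w_j\ge u_j$ for $j\le q$
and $|w|=|u|$, we get $u\prec w$.

Let $w'\in\N^q$ be nonincreasing with $u\prec w'$, and suppose that $k$ is
the first index with $\sum_{j\le k}w'_j<\sum_{j\le k}w_j$. Then $k>r$ and
$w'_k<w_k\le c+1$. Thus $w'_j\le c\le w_j$ for $k<j\le q$, which gives
$|w'|<|w|$, a contradiction.

In (a)--(c), the first $r$ entries agree on the two sides, so it suffices
to compare the remaining ones. These have equal totals, and there are
$q-r$ of them on the right. Let $1\le a<q-r$. In (a) and (c), the sum of
the $a$ largest remaining entries is at most $ac$ on the left and at least
$ac$ on the right. In (b), the same holds with $ac+1$.
\end{proof}

The next lemma is the main step. It turns the moments of the clique into a
supersolution for every network of the class.

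\begin{lemma}[Supersolution]\label{lem:super}
The function $W_t(u)=F_t(\Pi u)$ satisfies $\partial_tW_t\ge L_BW_t$ for
every $B\in\Bcal(\kappa,d)$.
\end{lemma}
\begin{proof}
We omit the index $t$. Fix $u$, relabel the agents so that $u$ is
nonincreasing, and let $w=\Pi u$. Since $\partial_tW(u)=L_KF(w)$, it is
enough to bound each of the three sums in $L_BW(u)$ by the corresponding
sum in $L_KF(w)$. By Lemma~\ref{lem:fold} and \eqref{eq:schur},
\begin{equation}\label{eq:min}
W(u')\le F(w')\quad\text{whenever }u'\prec w'\in\N^q .
\end{equation}

\emph{Infections.} The rates $\alpha_j=\alpha_j(u)$ of the network and the
rates $\alpha'_l=\kappa(|u|-w_l)/d$ of the clique both have total
$\kappa|u|$. As $b_{jj}=0$ and $b_{ij}\le\kappa/d$, we have
$\alpha_j\le\alpha'_j$ for $j\le r$. Let $F^*=F(w+e_q)$. Since $w_q$ is a
smallest entry of $w$, \eqref{eq:schur} gives $F(w+e_l)\ge F^*$ for all
$l$. By (a), (b) and \eqref{eq:min},
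\begin{align*}
\sum_j\alpha_j[W(u+e_j)-F^*]
&\le\sum_{j\le r}\alpha_j[F(w+e_j)-F^*]\\
&\le\sum_{l\le q}\alpha'_l[F(w+e_l)-F^*].
\end{align*}
Adding $\kappa|u|(F^*-F(w))$ to both sides gives the bound.

\emph{Recoveries and replacements.} The terms with $j\le r$ are bounded
one by one, using (a) and \eqref{eq:min}. If $T=0$, all other terms
vanish. Otherwise $c\ge1$. Fix $l\in\{r+1,\dots,q\}$. By (c),
\begin{multline}\label{eq:rec}
\sum_{j>r}u_j[W(u-e_j)-W(u)]\\
\le T\,[F(w-e_l)-F(w)].
\end{multline}
The sequence $\phi_l(k)=g(k)F(w-ke_l)$, $0\le k\le w_l$, is convex.
Indeed, it is a nonnegative mixture of sequences $a^kb^{w_l-k}$ with
$a,b\ge0$, whose second differences are $a^{k-1}b^{w_l-k-1}(a-b)^2$.
Using (c), and then $u_j\le c\le w_l$,
\begin{multline}\label{eq:rep}
\sum_{j>r}[g(u_j)W(u-u_je_j)-W(u)]\\
\le\sum_{j>r}[\phi_l(u_j)-\phi_l(0)]
\le\frac{T}{w_l}[\phi_l(w_l)-\phi_l(0)].
\end{multline}
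We average \eqref{eq:rec} and \eqref{eq:rep} over $l>r$ with the weights
$w_l/T$, whose sum is one. Up to the factors $\delta$ and $\nu$, the
right-hand sides become the recovery and replacement terms of $L_KF(w)$
with $l>r$.
\end{proof}

\begin{theorem}[Extremal networks]\label{thm:main}
Let $B\in\Bcal(\kappa,d)$ and $x(0)=x_0\one$. For every agent $i$, time
$t\ge0$ and integer $k\ge1$,
\begin{align}
\E[(1-\xi(t))^k]&\le\E[(1-x_i(t))^k]\nonumber\\
&\le\E[(1-y_1(t))^k].\label{eq:sandwich}
\end{align}
In particular,
\begin{equation}\label{eq:mean}
\E[y_1(t)]\le\E[x_i(t)]\le z(t).
\end{equation}
If $t>0$, $x_0<1$ and $\Prob(\Theta\ne x_0)>0$, the first inequality in
\eqref{eq:mean} is an equality if and only if $i$ belongs to a copy of $K$
that receives no infection from other agents.
\end{theorem}
\begin{proof}
We have $W_0(u)=G_0(u)=(1-x_0)^{|u|}$. By Lemmas~\ref{lem:max} and
\ref{lem:super},
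\begin{equation}\label{eq:joint}
G_t(u)\le F_t(\Pi u)\qquad\text{for all }u\in\N^n .
\end{equation}
Since $\Pi(ke_i)=ke_1$, this gives the second inequality in
\eqref{eq:sandwich}.

For the first, let $M_t(u)=\prod_j\E[(1-\xi(t))^{u_j}]$. Then
$\partial_tM_t(u)$ equals $-\kappa z|u|M_t(u)$ plus the recovery and
replacement sums of $L_BM_t(u)$. Two increasing functions of $1-\xi$ are
nonnegatively correlated, so $M_t(u+e_j)\ge(1-z)M_t(u)$. The infection sum
is therefore at least $-\kappa z|u|M_t(u)$. Thus
$\partial_tM_t\le L_BM_t$, and Lemma~\ref{lem:max} gives $M_t\le G_t$.

A copy of $K$ that receives no outside infection evolves as $y$, which
gives equality in \eqref{eq:mean}. Conversely, let $D=W-G\ge0$ and assume
$D_t(e_i)=0$. With $C_u=(\kappa+\delta)|u|+n\nu$, the inequality
$\partial_tD\ge L_BD$ implies
$$
D_t(u)\ge\int_0^te^{-C_u(t-\tau)}\sum_j\alpha_j(u)D_\tau(u+e_j)\,d\tau .
$$
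Hence $D_t(u)=0$ and $\alpha_j(u)>0$ force $D_\tau(u+e_j)=0$ on $[0,t]$.
Starting from $S=\{i\}$, add to $S$, one at a time, agents $j\notin S$
with $b_{i'j}>0$ for some $i'\in S$. Each row of $B$ has at least $d$
positive entries, so $S$ reaches size $q$. If no further agent can be
added, $S$ is the required copy of $K$. Otherwise $D_\tau(u)=0$ on
$[0,t]$ for the indicator vector $u$ of some set of $q+1$ agents. Here
$\Pi u=(2,1,\dots,1)$. At time zero the infection and recovery sums depend
only on $|u|$, so with $s_0=1-x_0$,
\begin{align*}
\partial_\tau D_\tau(u)\big|_{\tau=0}
&=\nu s_0^{q-1}\big(g(2)-2g(1)s_0+s_0^2\big)\\
&=\nu s_0^{q-1}\,\E[(\Theta-x_0)^2]>0,
\end{align*}
a contradiction.
\end{proof}

If every agent must have $d$ contacts, the best arrangement is thus a
partition into separate groups of $d+1$, whenever $n$ allows it. No
stability condition is involved. When $m>0$, Proposition~\ref{prop:limit}
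extends the inequalities to the long-term limits from any initial state.
Notice that the theorem orders the expected infection and the moments of
$1-x_i$. It does not assert an ordering of $\E[V]$.

\begin{remark}[Time-varying contacts]
The functions $W$ and $M$ do not depend on $B$. By applying
Lemma~\ref{lem:max} on successive intervals, \eqref{eq:sandwich} extends
to any deterministic, piecewise constant $B(t)\in\Bcal(\kappa,d)$. No such
schedule of contacts does better than fixed cliques.
\end{remark}

Now let $A$ be the weighted adjacency matrix of any connected undirected
graph. Let $v>0$ satisfy $Av=\lambda_1v$ and $\max_iv_i=1$, and define the
\emph{effective degree}
$$
d(A)=\Big\lfloor\min_{a_{ij}>0}\frac{\lambda_1v_i}{a_{ij}v_j}\Big\rfloor .
$$
It is always at least $1$, and it equals $d$ on a simple $d$-regular
graph.

\begin{corollary}[General networks]\label{cor:general}
Let $B=\beta A$ and $x(0)=x_0\one$. Let $y$ be the clique process with
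$\kappa=\beta\lambda_1$ and $1\le d\le d(A)$. Then
$\E[x_i(t)]\ge v_i\,\E[y_1(t)]$ for all $i$ and $t$.
\end{corollary}
\begin{proof}
The matrix $\tilde B$ with entries $\beta a_{ij}v_j/v_i$ belongs to
$\Bcal(\kappa,d)$. Let $\tilde x$ be its epidemic, with the same initial
state and replacements as $x$, and let $\hat x_i=v_i\tilde x_i$. Between
replacements,
$$
\dot{\hat x}_i+\delta\hat x_i=\beta(1-\tilde x_i)(A\hat x)_i
\le\beta(1-\hat x_i)(A\hat x)_i .
$$
A replacement sets $\hat x_i$ to $v_i\Theta\le\Theta$. Monotonicity gives
$x\ge\hat x$, and \eqref{eq:mean} applies to $\tilde x$.
\end{proof}

\section{The complete graph as an approximation}

The complete graph on $n\ge d+1$ agents with rates $\kappa/(n-1)$ belongs
to $\Bcal(\kappa,d)$. Theorem~\ref{thm:main} places it in the same
interval as every $d$-regular network, and the length of this interval can
be estimated on the clique alone.

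\begin{proposition}[Approximation error]\label{prop:approx}
Let $m>0$. There is $C=C(\kappa,\delta,\nu,m)$ such that, for all $d$, all
$B\in\Bcal(\kappa,d)$ and $x(0)=x_0\one$,
$$
\sup_{t\ge0}\,\max_i\big|\E[x_i(t)^k]-\E[\xi(t)^k]\big|\le C/d,
\qquad k=1,2 .
$$
Hence substituting for $B$ the complete graph with the same $n$ and
$\kappa$ changes $\E[V(x(t))]$ by at most $2C/d$ at any time.
\end{proposition}
\begin{proof}
By \eqref{eq:sandwich} with $k=1,2$, it suffices to treat $B=K$. All
implied constants below depend only on $\kappa,\delta,\nu,m$. Let
$Y_k=\frac1q\sum_ly_l^k$ and $z_2=\E[\xi^2]$. The processes $Y_1,Y_2$ have
jumps of size $O(1/d)$ at rate $O(d)$, and each agent is exposed to the
infection rate $\kappa Y_1+O(1/d)$. Their drifts, including the mean
effect of the jumps, are therefore $f(Y_1)+O(1/d)$ and
$$
-(2\delta+\nu+2\kappa Y_1)Y_2+2\kappa Y_1^2+\nu\E[\Theta^2]+O(1/d).
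$$
The pair $(z,z_2)$ solves the same equations without error terms.

Since $f(0)>0$, we can write $f(a)=\kappa(z_+-a)(a-z_-)$ with
$z_-<0<z_+$. The function $\psi(a)=1/(a-z_-)$ is smooth on $[0,1]$, has a
smooth inverse, and satisfies $\psi'f=\kappa-\omega\psi$ with
$\omega=\kappa(z_+-z_-)$. Thus $\eta=\psi(Y_1)-\psi(z)$ satisfies
$\eta(0)=0$ and
$$
\tfrac{d}{dt}\E[\eta^k]=-k\omega\,\E[\eta^k]+O(1/d),\qquad k=1,2 .
$$
Both moments are $O(1/d)$ uniformly in time. Expanding $\psi^{-1}$ to
second order at the deterministic point $\psi(z)$ gives the same bound for
the first two moments of $\varepsilon_1=Y_1-z$.

The drift of $\varepsilon_2=Y_2-z_2$ is
$$
-(2\delta+\nu+2\kappa z)\varepsilon_2
+2\kappa(2z-z_2+\varepsilon_1-\varepsilon_2)\varepsilon_1+O(1/d).
$$
Young's inequality gives
$\frac{d}{dt}\E[\varepsilon_2^2]\le-\nu\E[\varepsilon_2^2]+O(1/d)$, so
$\E[\varepsilon_2^2]=O(1/d)$. By the Cauchy--Schwarz inequality, the second
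term of the drift then has expectation $O(1/d)$, and so
$\E[\varepsilon_2]=O(1/d)$. Exchangeability gives $\E[y_1^k]=\E[Y_k]$,
which ends the proof.
\end{proof}

\begin{remark}[Nearly regular graphs]
Suppose that a simple graph has degrees $d_i$ between the positive
integers $d_-$ and $d_+$. By monotonicity, its epidemic lies between those
of the matrices $[\beta a_{ij}d_\pm/d_i]\in\Bcal(\beta d_\pm,d_-)$, to
which Proposition~\ref{prop:approx} applies. For the dense
Erd\H{o}s--R\'enyi graphs of \cite{VFP}, $d_+/d_-$ can be taken close to
one with high probability when $n$ is large.
\end{remark}

\section{Epidemic threshold}

In this section $B=\beta A$, where $A$ is connected and undirected, and
$\kappa=\beta\lambda_1$. Infected newcomers prevent extinction, so the
relevant question is whether $V_\infty$ tends to zero with $m$.

Let $x^\circ$ be the epidemic with $\Theta=0$ and $x^\circ(0)=\one$. Let
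$\ell$ follow $\dot\ell=(\beta A-\delta I)\ell$ with $\ell(0)=\one$, a
coordinate being set to zero at each replacement of the corresponding
agent. At integer times, $|\ell(t)|$ is the sum of the entries of a
product of bounded, independent, identically distributed nonnegative
matrices. By the Furstenberg--Kesten theorem \cite{FK}, there is a
constant $\Lambda\in[-\infty,\infty)$ such that, along the integers,
$$
\tfrac1t\ln|\ell(t)|\to\Lambda\ \text{a.s.},\qquad
\tfrac1t\E[\ln|\ell(t)|]\to\Lambda .
$$
Any other nonzero $\ell(0)\ge0$ has the same almost sure rate. Indeed, by
connectivity, the solution is strictly positive just before the first
replacement, and from then on it stays between two positive multiples of
the solution started from $\one$.

The following criterion is of the same kind as those in \cite{BS,GJ}.

\begin{proposition}[Vanishing imports]\label{prop:threshold}
As $m\downarrow0$, uniformly in the distribution of $\Theta$, $V_\infty$
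converges to
$$
V_\star=\lim_{t\to\infty}\E[V(x^\circ(t))].
$$
This limit is nondecreasing in $\beta$. It is zero if $\Lambda<0$ and
positive if $\Lambda>0$.
\end{proposition}
\begin{proof}
Start $x$ from $\one$, with the same replacement times as $x^\circ$. By
monotonicity and the Markov property, both processes are stochastically
nonincreasing in time, and $x\ge x^\circ$. The vector field is Lipschitz
and a replacement increases $|x-x^\circ|$ by at most $\Theta$. Hence
$\E|x(t)-x^\circ(t)|\le C_tm$, with $C_t$ independent of the distribution
of $\Theta$, and
$$
V_\star\le V_\infty\le\E[V(x^\circ(t))]+2C_tm .
$$
Letting $m\to0$ and then $t\to\infty$ proves the convergence. The
dependence on $\beta$ follows from monotonicity.

With $b=\max_{i,j}b_{ij}$, the quadratic term $x_i(Bx)_i$ of
\eqref{eq:sis} lies between $0$ and $b|x|x_i$. Therefore
\begin{equation}\label{eq:lin}
\ell(t)\,e^{-b\int_0^t|x^\circ(\tau)|d\tau}\le x^\circ(t)\le\ell(t).
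\end{equation}
If $\Lambda<0$, the right inequality and dominated convergence give
$V_\star=0$. The left inequality gives
$$
b\int_0^t\E|x^\circ(\tau)|\,d\tau\ge\E[\ln|\ell(t)|]-\ln n .
$$
If $\Lambda>0$, it follows that $\lim_t\E|x^\circ(t)|\ge\Lambda/b$, and
so $V_\star\ge(\Lambda/(nb))^2$.
\end{proof}

\begin{definition}[Threshold]
The threshold is $\beta_c=\sup\{\beta:V_\star=0\}$. We define $\gamma(A)$
by
$$
\beta_c\lambda_1=\delta+\gamma(A)\,\nu ,
$$
and we write $\gamma_d$ for its value on the clique with $d+1$ agents and
the same $\delta$ and $\nu$.
\end{definition}

The number $\gamma(A)$ tells how many recoveries a replacement is worth.
The averaged equation \eqref{eq:mf} suggests $\gamma=1$, and the Lyapunov
argument of \cite{VFP}, taken to its limit, gives $\gamma\ge1/2$. For an
upper bound we need the exponent $\Lambda_d(\kappa)$ of the clique. It
turns out to be explicit at $\kappa=\nu$ for every $d$. Let
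$H(a)=\sum_{k\ge1}\frac{a}{k(k+a)}$ be the harmonic number of real order
$a\ge0$, an increasing function of $a$.

\begin{lemma}[Exponents of cliques]\label{lem:clique}
For $\kappa\ge\nu$,
\begin{equation}\label{eq:Kd}
\Lambda_d(\kappa)\ge\kappa-\delta-\nu\,(1+1/d),
\end{equation}
with equality at $\kappa=\nu$. For all $\kappa>0$,
\begin{equation}\label{eq:K2}
\Lambda_1(\kappa)=\kappa-\delta
-\nu\Big(2\ln2+H\Big(\frac{\nu}{2\kappa}\Big)\Big).
\end{equation}
\end{lemma}
\begin{proof}
The vector $\rho=\ell/|\ell|$ lies in the $d$-dimensional simplex
$\Sigma$, with center $o=\one/q$. Between replacements, $|\ell|$ grows at
the exponential rate $\kappa-\delta$ and $\dot\rho=(\kappa q/d)(o-\rho)$.
Replacements occur at total rate $q\nu$. Between two of them, $\rho-o$ is
thus multiplied by an independent factor $R$ with
$$
\Prob(R\le a)=a^{\nu d/\kappa},\qquad0\le a\le1 .
$$
A uniform agent $j$ is then replaced, and $|\ell|$ is multiplied by
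$1-\rho_j$.

Let $\kappa=\nu$ and take $\rho(0)$ uniform on the boundary of $\Sigma$.
The simplex is a union of $q$ congruent cones with apex $o$, one over each
facet, and $\Prob(R\le a)=a^d$ is the radial law of a uniform point in
such a cone. Hence $\rho$ is uniform on $\Sigma$ just before the first
replacement. Writing this point as a normalized vector of independent
exponential variables shows that $\Prob(1-\rho_j\le a)=a^d$, and that
$(\rho_l/(1-\rho_j))_{l\ne j}$ is uniform on facet $j$ and independent of
$\rho_j$. After the replacement, $\rho$ is again uniform on the boundary,
independently of the factor $1-\rho_j$. The successive factors are
therefore independent and identically distributed, and their logarithms
have mean $-1/d$. The law of large numbers gives
$\Lambda_d(\nu)=\nu-\delta-q\nu/d$, which is equality in \eqref{eq:Kd}.

For $\kappa>\nu$ we use the convolution argument of \cite{Junk}. Identify
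the agents with $\mathbb Z_q$. Let $X$ be a walk with uniform starting
point that takes uniform nonzero steps at rate $\kappa$. Then
$|\ell(t)|=qe^{(\kappa-\delta)t}Z_t^\kappa$, where $Z_t^\kappa$ is the
probability, given the replacements, that $X$ meets none of them up to
time $t$. Write $X=X'+X''$ with independent walks of rates $\nu$ and
$\kappa-\nu$, where $X''(0)=0$. Shifting the positions of the replacements
by a fixed path of $X''$ leaves their law unchanged. Thus $Z_t^\kappa$ is
an average of random variables distributed as $Z_t^\nu$, and Jensen's
inequality gives $\E[\ln Z_t^\kappa]\ge\E[\ln Z_t^\nu]$. This proves
\eqref{eq:Kd}.

If $d=1$, then $\rho$ is an endpoint of $\Sigma$ after every replacement,
whatever $\kappa$ is. The factors are independent copies of $(1\pm R)/2$
with a fair sign. With $a=\nu/(2\kappa)$ we have $\E[R^{2k}]=a/(k+a)$, so
their mean logarithm is
$$
\tfrac12\E[\ln(1-R^2)]-\ln2=-\tfrac12H(a)-\ln2 .
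$$
Multiplying by the rate $2\nu$ gives \eqref{eq:K2}.
\end{proof}

\begin{theorem}[Threshold bounds]\label{thm:threshold}
For every connected undirected weighted network with $n\ge2$ agents, and
every integer $1\le d\le d(A)$,
\begin{equation}\label{eq:chain}
n\ln\frac{n}{n-1}\le\gamma(A)\le\gamma_d\le1+\frac1d .
\end{equation}
In particular, the single edge maximizes $\gamma$ over all such networks.
Its value is the unique positive solution of
\begin{equation}\label{eq:gamma1}
\gamma_1=2\ln2+H\Big(\frac{\nu}{2(\delta+\gamma_1\nu)}\Big).
\end{equation}
Consequently, for all $A$, $\delta$ and $\nu$,
\begin{equation}\label{eq:universal}
1<\gamma(A)<\gamma_\star=1.7736\ldots,
\end{equation}
where $\gamma_\star=2\ln2+H(1/(2\gamma_\star))$. Neither constant in
\eqref{eq:universal} can be improved, and neither can the coefficient of
$1/d$ in \eqref{eq:chain}.
\end{theorem}
\begin{proof}
Between replacements, $v^T\ell$ grows at the exponential rate
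$\kappa-\delta$. A replacement of $j$ multiplies it by
$1-v_j\ell_j/v^T\ell$, whose average over $j$ is $1-1/n$. By Jensen's
inequality,
\begin{equation}\label{eq:upper}
\Lambda\le\kappa-\delta-\nu n\ln\frac{n}{n-1}.
\end{equation}
With Proposition~\ref{prop:threshold}, this gives the first inequality of
\eqref{eq:chain}.

If $V_\star>0$ on the clique for some $\kappa$, then $\E[y_1(t)]$ is
bounded away from zero when $\Theta=0$ and $x_0=1$. By
Corollary~\ref{cor:general}, $V_\star>0$ on $A$ for the same $\kappa$.
This is the second inequality. The third follows from \eqref{eq:Kd} and
Proposition~\ref{prop:threshold}.

The right-hand side of \eqref{eq:K2} is strictly increasing in $\kappa$,
and its zero is given by \eqref{eq:gamma1}. The solution $\gamma_1$ is
strictly decreasing in $\delta/\nu$ and tends to $\gamma_\star$ as
$\delta/\nu\to0$. Since $d=1$ is always allowed in \eqref{eq:chain}, we
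obtain \eqref{eq:universal} and the optimality of $\gamma_\star$. The
constant $1$ is optimal because $\gamma_d\to1$.

It remains to treat the coefficient of $1/d$. On the clique,
$e^{\delta t}|\ell(t)|$ is a power series in $\kappa$ with nonnegative
coefficients. Hence $J(a)=(\delta+\Lambda_d(\nu e^a))/\nu$ is convex on
$a\ge0$. We have $J(0)=-1/d$ by Lemma~\ref{lem:clique} and $J(a)\le e^a-1$
by \eqref{eq:upper}. Comparing $J$ with its chord on $[0,a_0]$, where
$a_0=d^{-1/2}$, shows that $J(a)<0$ for
$$
0\le a<a_1:=\frac{a_0}{d(e^{a_0}-1)+1}=\frac1d-O(d^{-3/2}).
$$
Thus $\delta+\gamma_d\nu\ge\nu e^{a_1}$, and
$\gamma_d\ge1+a_1-\delta/\nu$. We let $\delta/\nu\to0$ and then
$d\to\infty$.
\end{proof}

A replacement by a healthy agent is therefore always worth more than a
recovery, although the two enter \eqref{eq:mf} in the same way. The reason
is visible in \eqref{eq:upper}: a replacement removes all the infection of
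an agent at once, and persistence depends on the logarithm of what is
left. The gain is largest for a pair and at most $1/d$ on $d$-regular
graphs, regardless of their size or expansion.

\begin{remark}[Random walks among disasters]
Cliques also minimize the exponent itself:
$\Lambda\ge\Lambda_d(\beta\lambda_1)$ for $d\le d(A)$. To see this, let
$\tilde\ell$ and $\ell^K$ be the linear processes of $\tilde B$ and $K$.
Apply \eqref{eq:joint} and \eqref{eq:min} to $\tilde B$ with $\Theta=0$,
$u=kq\one_n\prec kn\one_q$ and $x_0=\theta/(knq)$. Letting $k\to\infty$
and linearizing as in \eqref{eq:lin} gives
$$
\E\big[e^{-\theta|\tilde\ell(t)|/n}\big]\le
\E\big[e^{-\theta|\ell^K(t)|/q}\big],\qquad\theta>0 .
$$
The identity
$\ln a=\int_0^\infty(e^{-\theta}-e^{-\theta a})\,d\theta/\theta$ then
orders the exponents. Finally, $\tilde B$ and $\beta A$ have the same
exponent, since they are conjugate by a diagonal matrix. No quotient map
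or group structure is needed, in contrast with \cite{Shiga,Junk}.
\end{remark}

\section{Numerical Results}

We evaluate Theorem~\ref{thm:threshold} for the parameters used in
\cite{VFP}, namely $n=50$, $\delta=0.075$ and $\mu=7$, so that $\nu=0.14$.
Equation \eqref{eq:gamma1} gives $\gamma_1\approx1.7036$.
Table~\ref{tab:bounds} lists the resulting bounds on the critical
reproduction number $\beta_c\lambda_1/\delta$. They are computed from the
formulas and rounded outwards; no simulation is involved.

\begin{table}[ht]
\centering
\caption{Bounds on $\beta_c\lambda_1/\delta$ for connected networks with
50 agents}\label{tab:bounds}
\begin{tabular}{lcc}
\hline
Network & Lower bound & Upper bound\\
\hline
Complete graph & 2.885 & 2.905\\
Any 24-regular graph & 2.885 & 2.945\\
Any 4-regular graph & 2.885 & 3.334\\
Any weighted graph & 2.885 & 4.181\\
\hline
\end{tabular}
\end{table}

With these parameters, the infection is sustained only by imports up to
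almost three times the threshold of the closed system. The threshold of
the complete graph is located to within one percent, and that of every
24-regular graph differs from it by less than three percent.

\section{Conclusion}

Replacements separate regular networks that the closed SIS model cannot
distinguish from a uniform initial state, and among these networks the
clique has the smallest expected infection. This comparison controls the
error of the complete graph approximation. Combined with the exponents of
cliques, it shows that at the threshold a replacement is worth between $1$
and $1.7736\ldots$ recoveries on any connected undirected network.

Two questions are left open. The first is whether the complete graph
maximizes the expected infection among undirected regular networks with
given $n$ and $\kappa$. For $m>0$, \eqref{eq:mean} and
Proposition~\ref{prop:approx} prove this only up to an error $O(1/n)$. The
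second is whether a similar comparison holds when newcomers draw new
edges, as in the arrival and departure process of \cite{VFP}.

\end{document}
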